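# Ties Never Increase Midrank Correlation under Gaussian-Copula Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pair of random variables with given marginals can be constructed by transforming two standard normals with correlation $\rho$. If both marginals are continuous, the rank correlation of the pair is $K(\rho)=(6/\pi)\arcsin(\rho/2)$. We ask whether ties can make it larger. When ties are resolved by midranks, they cannot: for all non-degenerate marginals and $0<|\rho|<1$, the rank correlation is at most $K(|\rho|)$ in absolute value, with equality only when both marginals are continuous. The bound persists when each normal is observed through its own independent noise and the midrank is replaced by the conditional expected rank. When one marginal is continuous we prove more. Any coarsening of the other coordinate, deterministic or random, can only weaken the midrank correlation, so truncating an unbounded discrete marginal gives monotone approximations. Midranks are essential. If tied values receive any other fixed position within their block of ranks, including the top position used in earlier work on correlation matching, then for each $0<|\rho|<1$ the bound fails for some marginals.

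Keywords: rank correlation; ties; Gaussian copula; correlation matching; data-processing inequality; Hermite expansion.

## 1 Introduction

In the Gaussian-copula, or NORTA, construction (Cario and Nelson, 1997), a pair with non-degenerate distribution functions $F_1,F_2$ is generated as
$$X_k=F_k^{-1}(\Phi(Z_k)),\qquad k=1,2. \tag{1}$$
Here $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho$, and $\Phi$ is the standard normal distribution function, with density $\phi$. The parameter $\rho$ is often chosen so that the rank correlation meets a target $r^*$. We define the rank correlation through midranks:
$$r(\rho)=\operatorname{Corr}(M_1,M_2),\qquad M_k=\tfrac12\big[F_k(X_k-)+F_k(X_k)\big]. \tag{2}$$
This is the large-sample limit of Spearman's coefficient computed with average ranks (Nešlehová, 2007; Pohle et al., 2026, Proposition 4.1). If both marginals are continuous, meaning that they have no atoms, then $r(\rho)$ equals
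$$K(\rho)=\frac6\pi\arcsin\frac\rho2 \tag{3}$$
(Kruskal, 1958), and the solution of $r(\rho)=r^*$ is $2\sin(\pi r^*/6)$.

With atoms, the matching problem is solved numerically. Avramidis et al. (2009) treat two discrete marginals. Channouf and L'Ecuyer (2009) treat the *mixed* problem, in which one marginal is continuous. Avramidis (2011) controls the error of truncating unbounded supports. These papers use $F_k(X_k)$ in place of $M_k$. In every Poisson and discrete Pareto example of Avramidis (2011), the computed solution lies farther from zero than $2\sin(\pi r^*/6)$. This prompts our question: is the continuous case extremal among all marginals?

The answer is not evident, because ties shrink both the covariance and the variances in (2). Merging categories can raise $r$ (Remark 12), and the analogous statement is false for some other copulas (Remark 9). Numerical studies of the discretized normal go back at least to Agresti (1976). Barbiero and Hitaj (2020) find that discretization inflates Goodman and Kruskal's gamma. Known sharp bounds on Spearman's coefficient under ties, such as those of Arends et al. (2025), fix the marginals and vary the copula. For a fixed Gaussian copula and arbitrary marginals, the best bound we know of is the maximal-correlation inequality $|r(\rho)|\le|\rho|$ (Gebelein, 1941; Lancaster, 1957). It exceeds $K(|\rho|)$ by less than $0.02$, but this gap is what leaves the direction of the effect of ties undecided.

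Our main contribution is the sharp inequality $|r(\rho)|\le K(|\rho|)$, which is strict for $0<|\rho|<1$ as soon as an atom is present. We prove it for arbitrary observations of $Z_1$ and $Z_2$ made with independent noise, so it also covers independent censoring, misclassification and measurement error. For fixed $0<\rho<1$ we also find the least possible attenuation, to first order in the amount of tying.

Our second contribution concerns the mixed problem, where $|r(\rho)|$ obeys a data-processing inequality. It follows that the solutions of truncated matching problems approach the true solution monotonically. Finally, we return to the convention $F_k(X_k)$. The bound fails for it in general, but holds for several families, including the discrete Pareto marginals just mentioned.

Section 2 sets up the general model. Section 3 proves the bound, Section 4 treats the mixed problem, and Section 5 treats other rank conventions.

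## 2 General Marginals and Observations

Call $Y_k$ an *observation* of $Z_k$ if $Y_k=\chi_k(Z_k,W_k)$, where $\chi_k$ is measurable and $W_1$, $W_2$ and $(Z_1,Z_2)$ are independent. Define its expected rank and its *tie index* by
$$M_k=\mathbb E[\Phi(Z_k)\mid Y_k],\qquad \tau_k=1-12\operatorname{Var}(M_k)=12\,\mathbb E\operatorname{Var}(\Phi(Z_k)\mid Y_k).$$
We always require $\tau_k<1$, and we put $r(\rho)=\operatorname{Corr}(M_1,M_2)$. Note that $\tau_k=0$ exactly when $Y_k$ determines $Z_k$ almost surely.

The variable $X_k$ in (1) is an observation. Given that $X_k$ equals an atom $x$, the variable $\Phi(Z_k)$ is uniform on $(F_k(x-),F_k(x))$. Off the atoms, $\Phi(Z_k)=F_k(X_k)$ almost surely. Thus $M_k$ agrees with (2), and $\tau_k$ is the sum of the cubed masses of the atoms.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the standard normal law. Write $\hat v_j$ for the coefficient of $v$ on the $j$-th orthonormal Hermite polynomial $H_j$. Let $T=T_\rho$ be the operator $Tv(z)=\mathbb E[v(Z_2)\mid Z_1=z]$. Mehler's expansion (Lancaster, 1957) states that
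$$\mathbb E[v(Z_1)w(Z_2)]=\langle v,Tw\rangle=\sum_{j\ge0}\rho^j\hat v_j\hat w_j. \tag{4}$$

Put $f=\sqrt{12}\,(\Phi-\frac12)$. This function is odd, $\|f\|=1$, and $\langle f,Tf\rangle=K(\rho)$. Hence
$$\hat f_1^2=K'(0)=\frac3\pi,\qquad \kappa:=\sum_j j\hat f_j^2=K'(1)=\frac{2\sqrt3}\pi=1.10265\ldots$$
For odd $j$ and $0<\rho<1$ we have $\rho-\rho^j\le\frac{j-1}2(\rho-\rho^3)$. Summing with weights $\hat f_j^2$ gives
$$0<\rho-K(\rho)\le\frac{\kappa-1}2(\rho-\rho^3). \tag{5}$$
A Gaussian integral gives
$$Tf(z)=f(cz),\qquad c=\frac{\rho}{\sqrt{2-\rho^2}}. \tag{6}$$

To each observation we attach the function $h_k(z)=\mathbb E[\sqrt{12}(M_k-\frac12)\mid Z_k=z]$. Since $M_1$ and $M_2$ are conditionally independent given $(Z_1,Z_2)$,
$$r(\rho)=\frac{\langle h_1,Th_2\rangle}{\sqrt{(1-\tau_1)(1-\tau_2)}}. \tag{7}$$
When only one coordinate is involved, we drop the index $k$. We also write $K$ for $K(\rho)$. The tower property and Jensen's inequality give
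$$\hat h_0=0,\qquad\langle h,f\rangle=1-\tau,\qquad\|h\|^2\le1-\tau. \tag{8}$$

The next lemma rests on the fact that two increasing functions of $Z$ have non-negative conditional covariance. The same fact drives the pooling arguments of Rayo and Segal (2010), and the integral representation is a form of Hoeffding's covariance identity (Lehmann, 1966).

**Lemma 1** *Let $0<\tau<1$. There is a probability measure $\nu$ on $\mathbb R$ such that*
$$\langle f-h,v\rangle=\tau\int\frac{v'}{f'}\,d\nu \tag{9}$$
*for every continuously differentiable $v$ with $\int|v'|\,dz<\infty$. Moreover, for $0<\rho<1$ there is a number $q\ge c$ such that*
$$\langle h,Tf\rangle=K-\tau q,\qquad\langle h,\phi\rangle^2\le\frac{\tau^2(q-c)}{6c(1-c^2)}. \tag{10}$$

Proof. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$. By Fubini's theorem,
$$\langle f-h,v\rangle=\mathbb E\operatorname{Cov}(f(Z),v(Z)\mid Y)=\tfrac12\mathbb E\big[(f(Z)-f(Z'))(v(Z)-v(Z'))\big]=\int v'G\,dz,$$
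where
$$G(z)=\tfrac12\mathbb E\big[|f(Z)-f(Z')|\,\mathbf 1\{\min(Z,Z')<z<\max(Z,Z')\}\big]$$
is bounded and non-negative. The choice $v=f$ shows that $d\nu=\tau^{-1}f'G\,dz$ is a probability measure. This proves (9).

Taking $v=Tf$ and using (6) gives the equality in (10), with
$$q=\int c\,e^{(1-c^2)z^2/2}\,d\nu\ \ge\ c+\tfrac12c(1-c^2)\int z^2\,d\nu .$$
Now take $v=\phi$. Since $\langle f,\phi\rangle=0$ and $\phi'/f'=-z/\sqrt{12}$, we obtain $\langle h,\phi\rangle=\tau\int z\,d\nu/\sqrt{12}$. The inequality in (10) follows from $(\int z\,d\nu)^2\le\int z^2d\nu$. □

## 3 The General Problem

### 3.1 Preliminaries

In Sections 3.1 and 3.2 we fix $0<\rho<1$. We first show that a function whose correlation under $T$ is at least $K$ must be nearly proportional to $f$.

**Lemma 2** *If $\hat v_0=0$, $\|v\|\le1$ and $\langle v,Tv\rangle\ge K$, then $\langle v,f\rangle^2>0.816$.*

Proof. Put $a=|\hat v_1|$, $b=|\hat v_2|$ and $d=\sqrt{1-a^2-b^2}$, so that $\sum_{j\ge3}\hat v_j^2\le d^2$. By (4), $K\le\rho a^2+\rho^2b^2+\rho^3d^2$. Therefore
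$$\rho-K\ge(\rho-\rho^2)b^2+(\rho-\rho^3)d^2\ge(\rho-\rho^3)\big(\tfrac12b^2+d^2\big).$$
With (5) this gives $b^2+2d^2\le\kappa-1$, that is, $a^2-d^2\ge2-\kappa>0$.

Put $s=\sqrt{3/\pi}$ and $s_*=\sqrt{1-3/\pi}<s$. Since $\hat f_2=0$, the Cauchy–Schwarz inequality gives $|\langle v,f\rangle|\ge as-ds_*>0$. Finally,
$$(as-ds_*)^2=(a^2-d^2)(s^2-s_*^2)+(as_*-ds)^2\ge(2-\kappa)\Big(\frac6\pi-1\Big)=0.8164\ldots\qquad\square$$

The next statement is the classical reversed Cauchy–Schwarz inequality for forms with one positive direction.

**Lemma 3** *Let $B$ be a symmetric bilinear form such that $B(v,v)\le0$ on the kernel of some linear functional. If $B(w,w)>0$, then $B(v,v)\le B(v,w)^2/B(w,w)$ for every $v$.*

Proof. The functional does not vanish at $w$, so $v-sw$ lies in its kernel for some real $s$. The minimum over $s$ of $B(v-sw,v-sw)$ is therefore non-positive. This minimum equals $B(v,v)-B(v,w)^2/B(w,w)$. □

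We will apply Lemma 3 to the form
$$B(v,w)=\langle v,Tw\rangle-\lambda\langle v,w\rangle=\sum_j(\rho^j-\lambda)\hat v_j\hat w_j,\qquad
\lambda=\begin{cases}\rho^2,&\rho\le1/2,\\ \rho^3,&\rho>1/2.\end{cases}$$
Put $D=B(f,f)=K-\lambda$. This is positive, by $K\ge3\rho/\pi$ in the first case and by (5) in the second. Put also $x_0=(c-\lambda)/D$.

**Lemma 4** *We have $x_0\ge0.526$.*

Proof. Let $\xi=0.526$ and $y=\rho^2$. The binomial and arcsine series give
$$A(y):=\frac{c-\xi K}\rho=\sum_{j\ge0}\binom{2j}j4^{-j}\Big(2^{-j-1/2}-\frac{3\xi}{\pi(2j+1)4^j}\Big)y^j .$$
All coefficients are positive, and the first two exceed $0.2$ and $0.15$, respectively. The claim is that $A(y)\ge0.474\,\lambda/\rho$.

For $\rho\le1/2$ we have $A(y)\ge0.2+0.15\rho^2\ge0.474\rho$, as required.

For $\rho>1/2$, note that $A$ is convex, that $A(1)=0.474$, and that $A'(1)=\frac12[1-\xi(\kappa-1)]<0.474$. The tangent at $y=1$ then gives $A(y)\ge0.474\,y$. □

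### 3.2 The Bound for a Single Coordinate

**Lemma 5** *For every observation with $0<\tau<1$, we have $\langle h,Th\rangle<K(1-\tau)$.*

Proof. Suppose, to the contrary, that
$$\langle h,Th\rangle\ge K(1-\tau). \tag{11}$$

*Step 1: $\tau<0.184$.* By (8) and (11), Lemma 2 applies to $h/\sqrt{1-\tau}$. It gives $1-\tau>0.816$.

*Step 2: $q<K$.* Write $h=(1-\tau)f+v$. By (8) and (10),
$$\hat v_0=0,\qquad\langle v,f\rangle=0,\qquad\|v\|^2\le\tau(1-\tau),\qquad\langle v,Tf\rangle=\tau(K-q).$$
The contrapositive of Lemma 2, applied to $v/\sqrt{\tau(1-\tau)}$, gives $\langle v,Tv\rangle<K\tau(1-\tau)$. Hence
$$\langle h,Th\rangle<K(1-\tau)+2\tau(1-\tau)(K-q),$$
and (11) forces $q<K$.

Put $x=(q-\lambda)/D$. We now know that $x_0\le x<1$. By (8) and (10), $B(h,f)=D(1-\tau x)$.

*Step 3: an upper bound on $B(h,h)$.* We claim that there is a number $\beta\ge0$ with
$$B(h,h)\le D\big[(1-\tau x)^2+\tau^2\beta(x-x_0)\big]\qquad\text{and}\qquad\beta(1-x_0)<4.3. \tag{12}$$

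Let $\rho\le1/2$. On the functions with mean zero, $B(v,v)\le0$ whenever $\hat v_1=0$. Lemma 3 with $w=f$ gives (12) with $\beta=0$.

Now let $\rho>1/2$. Split $h$ into its odd and even parts $h_{\rm o}$ and $h_{\rm e}$, so that $B(h,h)=B(h_{\rm o},h_{\rm o})+B(h_{\rm e},h_{\rm e})$. On odd functions, $B(v,v)\le0$ whenever $\hat v_1=0$. Lemma 3 therefore gives
$$B(h_{\rm o},h_{\rm o})\le D(1-\tau x)^2 .$$

On even functions with mean zero, $B(v,v)\le0$ whenever $\hat v_2=0$. Here we use the test function
$$w=\sum_{j=2,4,\ldots}\frac{\hat\phi_j}{\rho^j-\rho^3}H_j .$$
It lies in $L^2$ because the denominators are bounded away from zero. It satisfies $B(h_{\rm e},w)=\langle h,\phi\rangle$.

Direct integration gives $\hat\phi_0^2=1/(4\pi)$, $\hat\phi_2^2=1/(32\pi)$ and $\|\phi\|^2=1/(2\pi\sqrt3)$. Thus $4\pi\sum_{j\ge4}\hat\phi_j^2=2/\sqrt3-9/8<1/32$. Since $\rho^3-\rho^j\ge\rho^3(1-\rho)$ for $j\ge4$,
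$$B(w,w)=\sum_{j=2,4,\ldots}\frac{\hat\phi_j^2}{\rho^j-\rho^3}\ \ge\ \frac{\rho-1/4}{32\pi\rho^3(1-\rho)}>0 .$$
Lemma 3, (10) and the identity $q-c=D(x-x_0)$ now yield
$$B(h_{\rm e},h_{\rm e})\le D\tau^2\beta(x-x_0),\qquad\beta=\frac1{6c(1-c^2)B(w,w)} .$$

It remains to bound $\beta(1-x_0)$. Put $t=\sqrt{2-\rho^2}$, so that $c=\rho/t$ and $c(1-c^2)=2\rho(1-\rho^2)/t^3$. We have
$$(1+\rho)(\rho-\tfrac14)-\tfrac32\rho^2=\tfrac14(1-\rho)(2\rho-1)\ge0,$$
and therefore
$$\beta\le\frac{8\pi}3\,\frac{\rho^2t^3}{(1+\rho)(\rho-1/4)}\le\frac{16\pi}9\,t^3 .$$
Lemma 4 implies $c>\rho^3$. Together with $K\le\rho$, this gives
$$1-x_0=1-\frac{c-\rho^3}{K-\rho^3}\le1-\frac{c-\rho^3}{\rho-\rho^3}=\frac1{t(1+t)} .$$
Hence $\beta(1-x_0)\le(16\pi/9)\,t^2/(1+t)$. The right side increases in $t$, and $t^2<7/4$, so it is less than $4.21$. This proves (12).

*Step 4: the contradiction.* By (8) and (12),
$$\langle h,Th\rangle\le\lambda(1-\tau)+B(h,h)\le K(1-\tau)-D\tau P(x),$$
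where
$$P(s)=2s-1-\tau s^2-\tau\beta(s-x_0).$$
The function $2s-1-\tau s^2$ increases on $[0,1]$. Step 1, Lemma 4 and (12) thus give
$$P(x_0)\ge0.052-0.184\cdot0.526^2>0,\qquad P(1)\ge1-0.184\cdot5.3>0 .$$
Since $P$ is concave and $x\in[x_0,1]$, we have $P(x)>0$. This contradicts (11). □

### 3.3 The Bound on the Rank Correlation

We can now answer the question of the introduction.

**Proposition 6** *Let $0<|\rho|<1$. For any observations $Y_1,Y_2$ with $\tau_1,\tau_2<1$,*
$$|r(\rho)|\le\frac6\pi\arcsin\frac{|\rho|}2, \tag{13}$$
*with equality if and only if $\tau_1=\tau_2=0$. In particular, (13) holds in the model (1)–(2) for all non-degenerate marginals, with equality if and only if both are continuous.*

Proof. By (4) and the Cauchy–Schwarz inequality,
$$\langle h_1,T_\rho h_2\rangle^2\le\langle h_1,T_{|\rho|}h_1\rangle\,\langle h_2,T_{|\rho|}h_2\rangle. \tag{14}$$
If $\tau_k=0$, then $h_k=f$ and the $k$-th factor equals $K(|\rho|)$. Otherwise it is less than $K(|\rho|)(1-\tau_k)$, by Lemma 5. Now use (7) and (3). □

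In the model (1), $M_k$ is a non-constant, non-decreasing function of $Z_k$. The product-moment correlation of two such bounded functions is strictly increasing in $\rho$ (Avramidis, 2011, Corollary 2). By (4), $r$ is also continuous on $[-1,1]$, with $r(0)=0$. These facts, Proposition 6, and the consistency of Spearman's coefficient give the following.

**Corollary 7** *In the model (1)–(2), suppose that at least one marginal has an atom.*

*(i) If $r(\rho)=r^*$ with $0<|r^*|<1$, then $\rho$ has the sign of $r^*$ and $|\rho|>2\sin(\pi|r^*|/6)$.*

*(ii) Let $0<|\rho|<1$, and let $\hat r$ be Spearman's coefficient with average ranks from an independent sample. Then the estimator $2\sin(\pi\hat r/6)$ converges in probability to a number strictly between $0$ and $\rho$.*

We next find how small the attenuation can be. Note that $c-K/2>0$ for $0<\rho<1$, because $c>\rho/\sqrt2$ and $K<\rho$.

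**Proposition 8** *Fix $0<\rho<1$. As $\tau_1+\tau_2\to0$, uniformly over observations,*
$$r(\rho)\le K-\big(c-\tfrac12K\big)(\tau_1+\tau_2)+o(\tau_1+\tau_2).$$
*Equality holds to this order in the model (1) when each marginal has a single atom, corresponding to an interval of $Z_k$ centered at zero.*

Proof. Put $e=f-h$. By (8), $\|e\|^2\le\tau$. By (9), $|\langle e,v\rangle|\le\tau\sup|v'/f'|$ for smooth $v$ with compact support. Such functions are dense, so $e/\sqrt\tau\to0$ weakly along any sequence of observations with $\tau\downarrow0$. The operator $T$ is compact by (4), so $\|Te\|=o(\sqrt\tau)$. Using (10), we obtain
$$\langle h_1,Th_2\rangle=K-\tau_1q_1-\tau_2q_2+\langle e_1,Te_2\rangle=K-\tau_1q_1-\tau_2q_2+o(\tau_1+\tau_2).$$
The inequality follows from $q_k\ge c$ and (7). For a single central atom, $\nu$ is carried by an interval that shrinks to $\{0\}$, so $q_k\to c$. □

**Remark 9** Proposition 6 does not extend to all copulas. Let $C$ be a copula with zero Spearman correlation that is not the independence copula, such as a $t$ copula with correlation parameter zero. Choose $u_1,u_2$ with $C(u_1,u_2)\ne u_1u_2$. Dichotomizing the two coordinates at $u_1$ and $u_2$ produces a non-zero midrank correlation.

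## 4 The Mixed Problem

### 4.1 Preliminaries

In this section $X_1,X_2$ are as in (1), $F_2$ is continuous, and $F_1$ is any non-degenerate distribution function. Put $V=1-\tau_1$ and $h=h_1$. Then $h$ is non-decreasing and $\|h\|^2=V$. By (7),
$$r(\rho)=\langle h,g\rangle/\sqrt V,\qquad g(z)=Tf(z)=f(cz).$$
This is an odd function of $\rho$, so we take $0<\rho\le1$.

Let $z_0\ge0$ be the largest number such that $F_1^{-1}\circ\Phi$ is constant on $(-z_0,z_0)$, and put $p=\Phi(-z_0)$. The level sets of $F_1^{-1}\circ\Phi$ are intervals. By the maximality of $z_0$, one of the events $\{Z_1>z_0\}$ and $\{Z_1<-z_0\}$ is almost surely determined by $X_1$. The inner product of $f$ with the indicator of this event is $\pm\sqrt3\,p(1-p)$. Projecting $f$ on the centered indicator gives
$$V\ge3p(1-p). \tag{15}$$

Put $\omega=g(z_0)/f(z_0)$, with $\omega=c$ if $z_0=0$, and define
$$\eta(z)=\big(g(z)-\omega f(z)\big)\mathbf 1\{|z|>z_0\}.$$
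The function $\eta$ is odd and continuous. It is also non-decreasing. Indeed, $g'/f'$ is non-decreasing on $[0,\infty)$, and $\omega$ is a weighted average of its values on $[0,z_0]$.

**Lemma 10** *We have $\|\eta\|<\omega\sqrt V$.*

Proof. Put $a=f(z_0)/z_0$, with $a=f'(0)$ if $z_0=0$. The functions $f$ and $g$ are concave on $[0,\infty)$ and vanish at zero. Hence $a\le f'(0)=\sqrt{6/\pi}$, and
$$0\le\eta(z)/\omega\le az-f(z)\qquad\text{for }z>z_0. \tag{16}$$

Suppose that $z_0\le\sqrt2$. Then $p\ge\Phi(-\sqrt2)>0.0786$, so $3p(1-p)>0.217$. By (16),
$$\frac{\|\eta\|^2}{\omega^2}\le\big\|\sqrt{6/\pi}\,z-f\big\|^2=1-\frac{6(\sqrt2-1)}\pi<0.209 .$$

Suppose that $z_0>\sqrt2$. The right side of (16) is at most $a(z-z_0)$, and $a^2=3(1-2p)^2/z_0^2$. The bound $\Phi(-z_0-y)\le pe^{-z_0y}$ for $y\ge0$ gives
$$\mathbb E\big[(Z_1-z_0)^2\mathbf 1\{Z_1>z_0\}\big]\le 2p/z_0^2 .$$
Therefore
$$\frac{\|\eta\|^2}{\omega^2}\le\frac{12p(1-2p)^2}{z_0^4}<3p(1-p).$$
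In both cases (15) completes the proof. □

### 4.2 Coarsening and Truncation

A *coarsening* of $X_1$ is an observation $\tilde Y=\chi(X_1,W)$, where $W$ is independent of $(Z_1,Z_2)$. The map $\chi$ need not be monotone. A tilde marks the quantities obtained when $\tilde Y$ replaces $X_1$.

**Proposition 11** *Let $F_2$ be continuous and $0<|\rho|\le1$. Every coarsening of $X_1$ with $\tilde\tau<1$ satisfies $\tilde\tau\ge\tau_1$ and*
$$|\tilde r(\rho)|\le|r(\rho)| .$$
*The last inequality is strict if $\tilde\tau>\tau_1$.*

Proof. We may take $\rho>0$. Put $\tilde V=1-\tilde\tau$. Since $\mathbb E[f(Z_1)\mid\tilde Y]=\mathbb E[h(Z_1)\mid\tilde Y]$, we have $\tilde V\le V$.

Both $h$ and $\tilde h$ are functions of $X_1$, so they are constant on $(-z_0,z_0)$. The function $g-\omega f-\eta$ is odd and vanishes outside this interval, so it is orthogonal to both. With (8), this gives
$$r(\rho)=\omega\sqrt V+\frac{\langle h,\eta\rangle}{\sqrt V},\qquad\tilde r(\rho)=\omega\sqrt{\tilde V}+\frac{\langle\tilde h,\eta\rangle}{\sqrt{\tilde V}}. \tag{17}$$
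Because $h$ and $\eta$ are non-decreasing,
$$\langle h,\eta\rangle\ge0,\qquad\langle h-\tilde h,\eta\rangle=\mathbb E\operatorname{Cov}\big(h(Z_1),\eta(Z_1)\mid\tilde Y\big)\ge0 .$$
Also $|\langle\tilde h,\eta\rangle|\le\|\eta\|\sqrt{\tilde V}$, by (8). Substituting in (17), we find
$$r(\rho)-\tilde r(\rho)\ge\big(\sqrt V-\sqrt{\tilde V}\big)\Big(\omega-\frac{\langle\tilde h,\eta\rangle}{\sqrt{V\tilde V}}\Big)\ge\big(\sqrt V-\sqrt{\tilde V}\big)\Big(\omega-\frac{\|\eta\|}{\sqrt V}\Big).$$
The last factor is positive by Lemma 10. Finally, (17) and Lemma 10 give
$$\tilde r(\rho)\ge-\|\eta\|>-\omega\sqrt V\ge-r(\rho).\qquad\square$$

**Remark 12** The continuity of $F_2$ cannot be dropped. Let $X_2$ take two values with probability $1/2$ each. A continuous $X_1$ gives $r(1)=\sqrt3/2$, whereas its dichotomization at the median gives $\tilde r(1)=1$. By continuity, coarsening raises the correlation for $\rho$ near $1$. Thus Proposition 6 cannot be obtained by coarsening one coordinate at a time.

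Now let $X_1$ have positive mass at each of $0,1,2,\ldots$. As in Avramidis (2011), we approximate it by moving the mass of a right tail to a single point. For $n\ge1$, write $\tilde r_n$ for the midrank correlation of $\min(X_1,n)$ and $X_2$.

**Corollary 13** *Let $F_2$ be continuous. For $0<\rho\le1$, the sequence $\tilde r_n(\rho)$ increases strictly to $r(\rho)$. If $0<r^*<r(1)$, the roots $\rho_n$ of $\tilde r_n(\rho)=r^*$ exist for all large $n$ and decrease strictly to the root of $r(\rho)=r^*$.*

Proof. The variable $\min(X_1,n)$ is a coarsening of $\min(X_1,n+1)$ with a strictly larger tie index. Proposition 11 gives the strict increase. The functions $h$ attached to the truncations converge in $L^2$, by martingale convergence, so $\tilde r_n(\rho)\to r(\rho)$. The claims about the roots follow because $r$ and each $\tilde r_n$ are continuous, strictly increasing, and zero at $\rho=0$. □

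**Remark 14** By (4), $r(\rho)/\rho\to\sqrt{3/\pi}\operatorname{Corr}(M_1,Z_1)$ as $\rho\to0$. Hence $\operatorname{Corr}(M_1,Z_1)^2$ is at most $3/\pi$ and cannot increase when categories are merged. This quantity is the Pitman efficiency of the midrank Wilcoxon test on grouped normal data, relative to the $t$ test on the ungrouped data.

## 5 Other Rank Conventions

For $\theta\in[0,1]$ and $X_1,X_2$ as in (1), put
$$S_k=(1-\theta)F_k(X_k-)+\theta F_k(X_k),\qquad r_\theta(\rho)=\operatorname{Corr}(S_1,S_2).$$
Then $r_{1/2}=r$, and $r_1$ is the rank correlation of Avramidis (2011).

**Proposition 15** *Let $0<|\rho|<1$ and $\theta\in[0,1]$.*

*(i) If $\theta\ne1/2$, there are marginals with finite supports for which $|r_\theta(\rho)|>K(|\rho|)$.*

*(ii) Suppose that each marginal is continuous, two-point, uniform on a finite set, or geometric, or has tie index at least $0.184$. Then $|r_\theta(\rho)|\le K(|\rho|)$.*

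Proof. Part (i). First let $F_2$ be continuous. Then $r_\theta$ is odd in $\rho$, and we may take $\rho>0$. The function $\psi=Tf-Kf$ is smooth, odd and orthogonal to $f$. It is not identically zero, because $\hat\psi_1=(\rho-K)\hat f_1\neq0$. We can therefore choose $z_*$ with $(\theta-\frac12)\psi(z_*)>0$.

Put $u=\Phi(z_*)$. Let $F_1$ have a single atom, of small mass $p$, corresponding to $u<\Phi(Z_1)\le u+p$. Then $\sqrt{12}(S_1-\frac12)=v(Z_1)$ with $v=f+\delta$, where
$$\delta=\sqrt{12}\,(u+\theta p-\Phi)\,\mathbf 1\{u<\Phi\le u+p\}.$$
As $p\to0$,
$$\|\delta\|^2=O(p^3),\qquad\langle v,\psi\rangle=\langle\delta,\psi\rangle=\sqrt{12}\,(\theta-\tfrac12)\psi(z_*)p^2+O(p^3).$$
The standard deviation $\sigma$ of $v$ tends to one. The correlation of $v$ and $f$ is $1-O(p^3)$, since it is positive and its square is at least $1-\|\delta\|^2$. Thus
$$r_\theta(\rho)=K\operatorname{Corr}(v,f)+\frac{\langle v,\psi\rangle}{\sigma}=K+\sqrt{12}\,(\theta-\tfrac12)\psi(z_*)p^2+o(p^2).$$
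This exceeds $K$ for small $p$. Fix such a $p$, and cut the continuous parts of both marginals into finitely many atoms of mass at most $\epsilon$. Each $S_k$ changes by at most $\epsilon$, so for small $\epsilon$ the strict inequality persists, at both $\rho$ and $-\rho$.

Part (ii). Let $v_k(Z_k)$ be $S_k$ standardized to mean zero and variance one. As in (14), it suffices to show that $\langle v_k,T_{|\rho|}v_k\rangle\le K(|\rho|)$. In the four named families, $S_k$ is an increasing affine function of $M_k$. The claim then follows from Lemma 5, or from (3) in the continuous case. If $\tau_k\ge0.184$, then, since $v_k$ is a function of $X_k$,
$$\langle v_k,f\rangle^2=\langle v_k,h_k\rangle^2\le1-\tau_k\le0.816,$$
and the claim follows from Lemma 2. □

A discrete Pareto marginal has masses proportional to $i^{-\alpha}$ for $i\ge1$. If $\alpha\ge2$, its first atom has mass at least $6/\pi^2$, so its tie index exceeds $0.22$. Part (ii) therefore explains the pattern noted in the introduction for all the Pareto examples of Avramidis (2011). Part (i) shows that, under that paper's convention, the pattern does not extend to all marginals.

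## 6 Conclusion

Under a Gaussian copula, continuous marginals maximize the absolute midrank correlation, and independent noise in the observations cannot raise it above this maximum. The classical sine formula is thus a one-sided bound for every midrank matching problem. When one marginal is continuous, the absolute correlation is also monotone under coarsening of the other, which makes the truncation error one-sided. Among the conventions $r_\theta$, only the midrank obeys the bound for all marginals.

Two questions remain open. For $0<\rho<1$, the supremum of $r_1(\rho)$ over all marginals lies in $(K(\rho),\rho]$, by Proposition 15 and the maximal-correlation inequality, and we have not determined it. It would also be useful to characterize the copulas for which ties always weaken the midrank correlation.
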